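# Higher criticism and convex boundaries: $p$-values with a sharp uniform error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Siegmund [*Ann. Statist.* **43** (2015) 1323–1350] approximate the $p$-values of higher criticism and Berk–Jones statistics by a sum $S$ of $n$ explicit terms. They prove that its relative error vanishes for two particular boundaries, at thresholds proportional to $n^{1/2}$. This paper treats every convex boundary and every sample size. Over the full range of order statistics, $S$ is an upper bound for the $p$-value, and $1-e^{-S}$ has relative error at most $\{1/2+o(1)\}/L$. Here $L$ is the smallest Kullback–Leibler exponent along the boundary, and $o(1)\to0$ uniformly as $L\to\infty$. No smoothness is assumed, the $p$-value need not be small, and the constant $1/2$ is best possible. Restricted ranges of order statistics are also studied.

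## 1. Introduction

Donoho and Jin (2004) test whether $n$ independent $p$-values are all uniform by looking for an excess of small ones. Write $U_{(1)},\dots,U_{(n)}$ for the ordered values under the null hypothesis, and put
$$H(k,t)=k\log\frac{k}{nt}+(n-k)\log\frac{n-k}{n(1-t)}.\tag{1}$$
The higher criticism (HC) statistic, the statistic of Berk and Jones (1979) (BJ) and its modification (MBJ) are the maxima of
$$\frac{k-nt}{\{nt(1-t)\}^{1/2}},\qquad \{2H(k,t)\}^{1/2},\qquad \{2[k\log(k/nt)-k+nt]\}^{1/2},$$
respectively, over those $k_0\le k\le k_1$ for which $t=U_{(k)}<k/n$. The $p$-value at a threshold $b$ is
$$P(k_0,k_1)=\mathbb P\{U_{(k)}\le c_k\text{ for some }k_0\le k\le k_1\},\tag{2}$$
where $c_k=C(k/n)$ for a convex curve $C$ depending on $b/n^{1/2}$.

Li and Siegmund (2015) approximate (2) by replacing $C$ with its tangent at the last crossing. Their theorem concerns HC and MBJ as $n\to\infty$ with $b/n^{1/2}$ fixed, and gives no rate. They indicate extensions to other fixed curves. Their simulations suggest that the approximation is accurate far outside this regime, and that it errs on the conservative side.

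We have three aims: (i) to turn the approximation into an inequality valid for every $n$; (ii) to find its worst relative error over all convex boundaries, which may depend on $n$ in any way; (iii) to obtain error bounds for the three statistics above on any range $k_0\le k\le k_1$. The main result is (5) below, which answers (ii).

Section 2 describes the results and relates them to earlier work. Section 3 contains some further remarks. The theorems are proved in the Appendix.

## 2. Approximations

### 2.1. Analytic approximations

A *convex boundary* is a sequence $0=c_0\le c_1\le\dots\le c_n$, with $0<c_n<1$, whose increments are nondecreasing. A *supporting slope* at $k<n$ is a number $d_k\in[c_k-c_{k-1},\,c_{k+1}-c_k]$. Unless we say otherwise, we use the forward slope $d_k=c_{k+1}-c_k$. Define
$$B_k=\binom nk c_k^k(1-c_k)^{n-k},\qquad \tau_k=1-\frac{(n-k)d_k}{1-c_k},\qquad S(k_0,k_1)=\sum_{k=k_0}^{k_1}B_k\tau_k,\tag{3}$$
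where $\tau_n=1$. With $d_k=C'(k/n)/n$, this is the sum of the terms (6) of Li and Siegmund. Write
$$P=P(1,n),\qquad S=S(1,n),\qquad H_k=H(k,c_k),\qquad L=\min_{1\le k\le n}H_k .$$

For every $n$, every convex boundary and any supporting slopes,
$$P\le S\tag{4}$$
(Theorem A.1). The main result, Theorem A.2, is that
$$-\frac{o(1)}{L}\ \le\ 1-\frac{P}{1-e^{-S}}\ \le\ \frac{1/2+o(1)}{L}\qquad(L\to\infty),\tag{5}$$
uniformly over all $n$ and all convex boundaries. This covers fixed significance levels as well as arbitrarily small ones.

The BJ boundary, for which $L=b^2/2$, is asymptotically a worst case. If $b\to\infty$, $b^2=o(n)$ and $S\to0$, then
$$P=S\,[1-\{1+o(1)\}/b^2].\tag{6}$$
For small $p$-values the error can be expressed without $L$:
$$\lim_{p\downarrow0}\ \sup\,\{(S/P-1)\log(1/P):\ P\le p\}=\tfrac12 .\tag{7}$$
The supremum is again over all $n$ and all convex boundaries.

Informally, smoothness is unnecessary for the following reason. The tangent is a poor substitute for the boundary just before a corner. But a corner also makes the sequence $B_k$ more convex, and a nonnegative sequence cannot be very convex where most of its mass lies. So the curvature is small on average, although it is not small everywhere.

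### 2.2. Restricted ranges

When $k_1<n$, the sum (3) need not be conservative. For $c_k=ak/n$ it omits exactly the samples that cross both within the range and after $k_1$. An end correction repairs this. Let $F(\cdot\,;r,\vartheta)$ be the binomial distribution function, let $\vartheta_k=(c_{k_1}-c_k)/(1-c_k)$, and put
$$\tau_k^*=F(k_1-k-1;n-k,\vartheta_k)-(1-\tau_k)F(k_1-k-2;n-k-1,\vartheta_k),$$
$$S^*(k_0,k_1)=\sum_{k=k_0}^{k_1-1}B_k\tau_k^*+1-F(k_1-1;n,c_{k_1}).\tag{8}$$
For every convex boundary, every range and any supporting slopes,
$$P(k_0,k_1)\le S^*(k_0,k_1).\tag{9}$$

Now take HC, BJ or MBJ, with $d_k=C'(k/n)/n$ and $1\le k_0\le k_1<n$. Let $\varepsilon=b^{-2}+H_{k_0}^{-1}$. Theorem A.3 shows that, for small $\varepsilon$,
$$P(k_0,k_1)=\{1+O(\varepsilon)\}\{1-e^{-S(k_0,k_1)}\}+O(e^{-H_{k_1}}).\tag{10}$$
If $P(k_0,k_1)$ is also small, then
$$S^*(k_0,k_1)/P(k_0,k_1)=1+O\{\varepsilon+P(k_0,k_1)\}.\tag{11}$$
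All the implied constants are absolute. The last remark of the Appendix recovers the theorem of Li and Siegmund from (10).

### 2.3. Other approximations

Loader (1992) gives large deviation approximations for empirical processes, including second-order terms. Zhang, Jin and Wu (2017) give a gamma-based variant of the Li–Siegmund formula for a class of differentiable convex curves. They state no rate, and their application to HC again takes $b$ of order $n^{1/2}$. Ford (2006) obtains uniform estimates for straight lines. Extreme value limits for particular statistics are given by Jaeschke (1979), Jager and Wellner (2007) and Moscovich, Nadler and Spiegelman (2016). The last of these papers also computes crossing probabilities exactly in $O(n^2)$ operations.

Several ideas used here are borrowed. For Brownian motion, the tangent approximation goes back to Strassen (1967); see Lerche (1986). Exponentiating it is in the spirit of Roberts and Shortland (1995). Proposition A.1 combines the last-crossing decomposition of Li and Siegmund with a discrete form of the integral equation behind the series of Durbin (1992). What we believe to be new is the uniformity over all convex boundaries, the sharp constant, and the averaging argument that yields them.

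## 3. Discussion

The results also apply to confidence bands. If $c$ and $\tilde c$ are convex boundaries, Harris' inequality shows that the band $c_k<U_{(k)}<1-\tilde c_{n+1-k}$ fails with a probability $p$ between $P+\tilde P-P\tilde P$ and $P+\tilde P$. By (4) and (7), $S+\tilde S$ is then an upper bound for $p$, with relative error $O\{1/\log(1/p)\}$ as $p\to0$.

Inequalities (4) and (9) are exact, but we have not given a numerical bound for the $o(1)$ in (5). We do not treat the version of HC that discards $p$-values below $1/n$, or the nonconvex boundaries that arise in power calculations.

## Appendix: Proofs

Indices with $c_k=0$ have $H_k=\infty$ and are omitted from all sums. Let $N(t)$ be the number of observations in $[0,t]$. Let $J$ be the largest $j$ with $U_{(j)}\le c_j$, or $0$ if there is none, and define $J^*$ in the same way among $j\le k_1$. Write $\mathbb P_k$ for probability given $N(c_k)=k$. For $j>k$ put
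$$s_k=B_k\tau_k,\quad q_k=\mathbb P_k(J=k),\quad B_{j|k}=\mathbb P_k\{N(c_j)=j\},\quad \tau_{kj}=1-\frac{(j-k)d_k}{c_j-c_k}.$$
Since $J=j$ implies $N(c_j)=j$, we have $\mathbb P(J=k)=B_kq_k$ and $\mathbb P_k(J=j)=B_{j|k}q_j$. By convexity, $\tau_{kj}$ is nondecreasing in $j$ and lies in $[0,\tau_k]$.

**Proposition A.1.** *For any supporting slopes,*
$$\tau_k=q_k+\sum_{j>k}B_{j|k}\tau_{kj}q_j .\tag{12}$$
*For $k<k_1$, $\ \tau_k^*=\mathbb P_k(J^*=k)+\mathbb E_k(\tau_{kJ^*};\,k<J^*<k_1)$.*

*Proof.* We use the formula of Daniels (1945): if $0\le rd\le T$, the order statistics of $r$ uniform points on $[0,T]$ satisfy $V_{(i)}>id$ for all $i$ with probability $1-rd/T$.

Let $A$ be the event that $U_{(i)}>c_k+(i-k)d_k$ for all $i>k$. Then $\mathbb P_k(A)=\tau_k$. Under $\mathbb P_k$ we have $J\ge k$, and $J=k$ implies $A$. Given $J=j>k$, the order statistics after the $j$th lie above the boundary, hence above the line. The $j-k$ points in $(c_k,c_j]$ are uniform there, so $A$ has conditional probability $\tau_{kj}$. This proves (12).

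For the second identity, restrict $A$ to $i\le k_1$ and decompose $\mathbb P_k(A,\,J^*<k_1)$ according to $J^*$ in the same way. Conditioning instead on $M=N(c_{k_1})-k$ shows that this probability is
$$\mathbb E_k\{1-Md_k/(c_{k_1}-c_k);\ M<k_1-k\}=\tau_k^*.\qquad\square$$

Multiplying by $B_k$ and summing gives the first result.

**Theorem A.1** (Conservativeness). *Inequalities (4) and (9) hold for every $n$, every convex boundary, any supporting slopes and all $1\le k_0\le k_1\le n$.*

From now on $L$ is large. The symbols $\lesssim$, $\asymp$ and $O$ involve absolute constants. The symbols $o$ and $\sim$ refer to $L\to\infty$, uniformly in everything else. With $m=n-k$, define
$$w_k=\min(k,m+1),\quad z_k=\log\frac{k}{m+1},\quad \gamma_k=\frac{1-c_k}{m},\quad x_k=\log\frac{k\gamma_k}{c_k},$$
$$\mu_k=\min(1,x_k),\qquad \Delta_k=(\log H_k)^2,\qquad R_k=\lceil\Delta_k^2/\mu_k^2\rceil .$$
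Here $x_k>0$ because $c_k<k/n$, and $x_n=\infty$. When $k$ is fixed we drop it as a subscript.

For $k<n$ we have $H_k=\Psi(k,m,x_k)$, where
$$\Psi(k,m,x)=kx+(k+m)\log\frac{m+ke^{-x}}{k+m}=\int_0^x\frac{km(1-e^{-s})}{m+ke^{-s}}\,ds .$$
This function increases in each argument, is homogeneous of degree one in $(k,m)$, and is convex in $x$. The integral gives $\Psi\le kx$ and
$$\mu^2\min(k,me^x)\lesssim\Psi\lesssim\mu^2\min\{k(1+x),me^x\}.\tag{13}$$
In particular $w\mu^2\lesssim H$, and $wx^2\asymp H$ if $x\le1$.

Since $d_k\ge c_k/k$, we have $q_k\le\tau_k\le1-e^{-x_k}\le\mu_k$. Also $B_k\le e^{-H_k}$, and Stirling's formula gives $B_k\asymp w_k^{-1/2}e^{-H_k}$. We shall often use the bounds
$$s_k\lesssim w_k^{-1}H_k^{1/2}e^{-H_k},\qquad \sup_z\sum_{k:\,|z_k-z|\le1}w_k^{-1}\lesssim1.\tag{14}$$

Finally, put
$$\rho=\rho(x)=\frac{x}{e^x-1},\qquad Q=\frac{(\rho e^x-1)^2}{k}+\frac{(1-\rho)^2}{m}.$$
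Then $\rho\le e^{-x/2}$, $1-\rho\asymp\mu$, $\rho e^x-1\asymp x$ and $Q\gtrsim\mu^2/w$. The next lemma determines the constant in (5).

**Lemma A.1.** *For all $k,m,x>0$, $\ Q\Psi\le(e^x-1)(1-\rho)^3$. The ratio of the two sides tends to $1$ as $x\to0$, uniformly in $k$ and $m$.*

*Proof.* Let $y=e^{-x}$, $g=x-1+y$, $h=1-y-xy$ and $u=k/(k+m)$. Partial fractions give
$$\frac{(k+m)\Psi}{km}=\frac{\log(1-u+uy)-u\log y}{u(1-u)}=\int_0^\infty\frac{(1-y)^2\,ds}{(1+s)(y+s)(1-u+uy+s)} .$$
The reciprocal of the right side is a multiple of a harmonic mean of positive affine functions of $u$, so it is concave in $u$. Its values at $0$ and $1$ are $1/g$ and $y/h$. Hence
$$\frac1\Psi\ge\frac1{kg}+\frac{y}{mh},\qquad\text{whereas}\qquad \frac{Q}{(e^x-1)(1-\rho)^3}=\frac{yg^2}{kh^3}+\frac{y}{mh}.$$
It remains to show that $g\le e^{x/3}h$. We have
$$e^x(e^{x/3}h-g)=\sum_{i\ge1}a_i\frac{(x/3)^i}{i!},\qquad a_i=4^i-(i-1)3^i-3i-1.$$
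Here $a_1=0$ and $a_{i+1}-4a_i=(i-4)3^i+9i\ge0$ for $i\ge1$, so all the coefficients are nonnegative.

As $x\to0$, $\Psi\sim kmx^2/\{2(k+m)\}$ and $Q\sim(k+m)x^2/(4km)$. Both sides of the inequality are therefore asymptotic to $x^4/8$. $\square$

Call $k$ *stable* if $H_j\ge H_k-\Delta_k$ whenever $|z_j-z_k|\le\Delta_k$. Call it *right-stable* if this is required only for $j>k$. Call $k$ *regular* if $x_k\le0.6\log H_k$, and *extreme* otherwise.

The next two claims show that stability forces the boundary to be locally well behaved. Both use the identity
$$H(k+l,c_k+\theta\gamma)-H_k=lx-(k+l)\log\Big(1+\frac{\theta e^x-l}{k+l}\Big)-(m-l)\log\Big(1+\frac{l-\theta}{m-l}\Big),\tag{15}$$
whose last term is $0$ when $l=m$. We write $\mathrm{Po}(l,\theta)=e^{-\theta}\theta^l/l!$.

**Claim A.1.** *Suppose $x\le\frac23\log H$, and put $\delta=H^{-1/7}$. Then $w\mu^2\gtrsim H^{1/3}$ and $R=o(w)$.*

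(i) *Suppose $H_j\ge H-5\Delta$ whenever $0<z_j-z_k\le1$. For $1\le l\le R$, let $j=k+l$ and $\bar\rho_l=(c_j-c_k)/(l\gamma)$. Then*
$$e^{-x}\le\bar\rho_l\le\rho(1+\delta\mu),\quad \gamma_j/\gamma=1+O(\delta\mu),\quad x_j=x+O(\delta\mu),\quad B_{j|k}\sim\mathrm{Po}(l,l\bar\rho_l).$$

(ii) *Suppose $H_j\ge H-5\Delta$ whenever $|z_j-z_k|\le1$. Then, for $|j-k|\le R$,*
$$c_{j+1}-c_j=\gamma\rho\{1+O(\delta\mu)\},\quad H_j=H+o(1),\quad B_j\sim B_k,\quad \tau_j\sim1-\rho .$$

*Proof.* The first assertions follow from (13). Let $l_0=\lceil H^{1/6}/\mu^2\rceil$, so that $R=o(l_0)$ and $l_0(1+x)=o(w)$.

In (15) take $l=\pm l_0$ and $\theta=l\rho(1\pm\delta\mu)$, and expand the logarithms. The linear terms add up to
$$lx-\theta(e^x-1)=-l_0\delta\mu x\le-H^{1/42}.$$
The remainder is $O(l_0^2x^2/w)=O(\Delta)$. So (15) is less than $-5\Delta$.

The function $H(j,\cdot)$ decreases on $(0,j/n]$. Hence the hypothesis at $j=k\pm l_0$ implies $f(\pm l_0)\le l_0\gamma\rho\delta\mu$, where $f(l)=c_{k+l}-c_k-l\gamma\rho$. The function $f$ is convex and $f(0)=0$. The bound at $l_0$ gives the upper bound for $\bar\rho_l$, and the lower bound is the inequality $c_{k+1}-c_k\ge c_k/k$. The two bounds at $\pm l_0$ together give $|f|\le l_0\gamma\rho\delta\mu$ on $[-l_0,l_0]$. In case (ii), the increments of $f$ on $[-l_0/2,l_0/2]$ are therefore $O(\gamma\rho\delta\mu)$.

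Now let $\theta=(c_{k+l}-c_k)/\gamma$, with $l$ in the stated range. The arguments of the two logarithms in (15) are $kc_j/(jc_k)$ and $\gamma_j/\gamma$. Each is $1+O(Rx/w)=1+O(\delta\mu)$. This gives the assertions about $\gamma_j$, $x_j$ and $\tau_j$. In case (ii), (15) also gives
$$H_j-H=O(R\delta\mu x+R^2x^2/w)=o(1),$$
and Stirling's formula gives $B_j\sim B_k$.

Finally, $B_{j|k}=\mathrm{Po}(l,\theta)\,\mathrm{Po}(m-l,m-\theta)/\mathrm{Po}(m,m)$. The last ratio tends to $1$, because $l=o(m)$ and $(l-\theta)^2\le R^2\mu^2=o(m)$. $\square$

**Claim A.2.** *If $k$ is extreme and right-stable, then $c_j-c_k\le H^{-0.55}\gamma$ for $k<j\le\min(k+R,n)$.*

*Proof.* Put $l=j-k$ and $\theta=(c_j-c_k)/\gamma\le l$. Here $R=\lceil\Delta^2\rceil$ and $z_j-z_k\le2\log(1+l)\le\Delta$, so $H_j\ge H-\Delta$. Dropping the last, nonpositive, term of (15) gives $\theta e^x\le l+j\{e^{(lx+\Delta)/j}-1\}$. Therefore
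$$\theta\le(l+lx+\Delta)\,e^{-(kx-\Delta)/j}.$$
Recall that $kx\ge H$. If $k\ge H^{1/2}$, the exponent is $-\{1-o(1)\}x$, and $x>0.6\log H$. Otherwise $x\ge H^{1/2}$, and the exponent is at most $-x/(2R+2)$. The claim follows in both cases. $\square$

By the two claims, $\tau_k\asymp\mu_k$ for every right-stable $k$. We next evaluate the part of (12) that comes from distant crossings.

**Proposition A.2.** *If $k$ is right-stable, then*
$$\sum_{j>k+R}B_{j|k}\tau_{kj}q_j=\tau_k\{\mathbb P(J>k)+O(H^{-2})\}.$$

*Proof.* Write $l=j-k$, $h=\max(H,H_j)$ and $D_i=i-nc_i$. The elementary bounds $H_i\ge D_i^2/(2i)$ and $H_i\ge D_i^2/\{2(n-i+D_i)\}$ give
$$D_i\le(2w_iH_i)^{1/2}+2H_i.\tag{16}$$
Call $j>k$ *far* if $z_j-z_k\ge24\log h$. Since $R\lesssim\Delta^2(1+w/H)$, either $R\le w/2$ or $R\lesssim\Delta^2$. In both cases $z_j-z_k=O(\log\Delta)$ for $j\le k+R$. So all far indices exceed $k+R$.

*Far indices.* Let $\omega=e^{-(z_j-z_k)/2}\le h^{-12}$. Then $1+l\ge1/\omega$, and
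$$nl=jm-k(n-j)=jm\{1+O(\omega^2)\}.$$
Since $w_i\le2i(n+1-i)/n$, it follows that
$$w_k+w_j\lesssim l,\qquad w_kw_j\lesssim\omega^2l^2,\qquad kw_j/j+(n-j)w_k/m\lesssim\omega^2l .$$
Stirling's formula gives
$$\frac{B_{j|k}}{B_j}=\frac{j!\,m!}{l!\,n!}\,\frac{(c_j-c_k)^l}{c_j^{\,j}(1-c_k)^m}=\{1+O(\omega)\}e^{E},$$
where, by (16),
$$\begin{aligned}E&=l\log\Big(1+\frac{D_k-D_j}{l}\Big)-j\log\Big(1-\frac{D_j}{j}\Big)-m\log\Big(1+\frac{D_k}{m}\Big)\\&=\frac{D_kD_j}{l}-\frac{kD_j^2}{2jl}-\frac{(n-j)D_k^2}{2ml}+O(h^3l^{-1/2})=O(h^{-3}).\end{aligned}$$
Moreover, $(1-\tau_k)/(1-\tau_{kj})=(c_j-c_k)/(l\gamma)$ lies in $[1-D_j/l,\,1]$, and $D_j/l\lesssim h\omega w_k^{-1/2}\lesssim h\omega\tau_k$. Each far term of the sum therefore equals $\tau_k\mathbb P(J=j)\{1+O(H^{-3})\}$.

*Other indices.* Let $j>k$ not be far. Either $z_j-z_k\le\Delta$ and $H_j\ge H-\Delta$, or else $z_j-z_k>\Delta$ and $H_j>e^{(z_j-z_k)/24}>2H$. By (14), these indices contribute $O(H^{-2})$ to $\mathbb P(J>k)$. Since $\tau_{kj}\le\tau_k$, it remains to show that $B_{j|k}q_j$ sums to $O(H^{-2})$ over those with $l>R$.

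Let $H_{j|k}$ be the exponent (1) for the event that $l$ of $m$ points fall in a set of probability $(c_j-c_k)/(1-c_k)$. As $w_j\le w_k+l\lesssim Hl$,
$$B_{j|k}q_j\lesssim\mu_j\min(l,n+1-j)^{-1/2}e^{-H_{j|k}}\lesssim w_j^{-1}(HH_j)^{1/2}e^{-H_{j|k}}.$$
The sum $H+H_{j|k}$ is the Kullback–Leibler exponent for the three cells cut by $c_k$ and $c_j$, so it is at least $H_j$. By (14), the terms with $H_j>2H$ contribute $O(H^{-2})$. The remaining terms have $z_j-z_k\le\Delta$, and it suffices to prove $H_{j|k}\ge\Delta$ for them.

Suppose first that $j<n$. We have $l\mu_j^2\gtrsim\Delta^2$. This is clear if $\mu_j=1$. Otherwise (13) gives
$$l\mu_j^2\gtrsim Hl/(w_k+l)\gtrsim\min(H,\,l\mu_k^2).$$
Now $H_{j|k}=\Psi(l,n-j,x')$ with $e^{x'}=l\gamma_j/(c_j-c_k)$. The function (1) is jointly convex, and its gradient at $(j,c_j)$ is $(x_j,\,-(e^{x_j}-1)/\gamma_j)$. Its tangent plane there, evaluated at $(k,c_k)$, shows that
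$$e^{x'}\ge\frac{e^{x_j}-1}{x_j+\Delta/l},\qquad\text{where }\Delta/l=o(\mu_j^2).$$
Hence $x'\ge x_j/3$ and $e^{x'}\gtrsim e^{x_j}/(1+x_j)$. Let $Y=\mu_j^2(n-j)e^{x_j}$. Then $Y\gtrsim H$ by (13), and $1+x_j\lesssim\log Y$. Another use of (13) gives
$$H_{j|k}\gtrsim\min(l\mu_j^2,\,Y/\log Y)\gtrsim\Delta^2 .$$

Suppose finally that $j=n$, so that $m=l\ge\Delta^2$. If $H_{n|k}<\Delta$, then $1-c_n\le\Delta\gamma\le1/\Delta$. By (16),
$$H_n\le2\Delta n\gamma=2\Delta(1+D_k/m)\lesssim\Delta+H/\Delta .$$
This contradicts $H_n\ge H-\Delta$. $\square$

To combine the terms, define
$$\pi_k=\prod_{i<k}(1-s_i),\qquad \hat P=\sum_k\pi_ks_k=1-\pi_{n+1},\qquad r_k=s_k\mathbb P(J\le k)-\mathbb P(J=k).$$
Then $|r_k|\le s_k$, and $\mathbb P(J\le k-1)=(1-s_k)\mathbb P(J\le k)+r_k$. Multiplying by $\pi_k$ and summing gives
$$\hat P-P=\sum_k\pi_kr_k.\tag{17}$$
From $s_k\le e^{-L}$ and (14) we get
$$\hat P=\{1+O(e^{-L})\}(1-e^{-S}),\qquad |\log(\pi_j/\pi_k)|\lesssim e^{-L/2}(1+|z_j-z_k|).\tag{18}$$
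For right-stable $k$, (12) and Proposition A.2 give
$$r_k=B_ke_k+O(s_kH_k^{-2}),\qquad e_k=\sum_{k<j\le k+R_k}B_{j|k}\tau_{kj}q_j\ge0.\tag{19}$$
Everything so far holds for any supporting slopes. We now use forward slopes.

**Proposition A.3.** *The sum of $\pi_ks_k$ over the indices that are not stable is $o(\hat P/L)$.*

*Proof.* Every stable $k$ satisfies
$$\sum_{j:\,|z_j-z_k|\le1}s_j\gtrsim H_k^{-1/2}e^{-H_k}.\tag{20}$$
If $k$ is regular, Claim A.1 supplies $R$ terms of order $\mu w^{-1/2}e^{-H}$, and $w\mu^2\lesssim H$. If $k$ is extreme, the term $s_k$ alone suffices.

From an unstable index $i$ we can move a $z$-distance of at most $\Delta_i$ and lower $H$ by more than $\Delta_i$. Starting at an unstable $k$, repeat this until a stable index $k'$ is reached. Then $D=H_k-H_{k'}$ satisfies $D\ge\Delta_k$ and $D\ge|z_{k'}-z_k|$. By (14), (18) and (20),
$$\pi_ks_k\lesssim\frac{H_ke^{-3D/4}}{w_k}\sum_{j:\,|z_j-z_{k'}|\le1}\pi_js_j\lesssim\frac{H_ke^{-\Delta_k/2}}{w_k}\sum_j\pi_js_j\,e^{-|z_j-z_k|/4}.$$
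Now sum over $k$, using (14) and $H_ke^{-\Delta_k/2}=o(1/L)$. $\square$

Let $V$ be the union of the sets $\{k,\dots,k+R_k\}$ over the stable regular indices $k$. Write $\nabla^2$ for the central second difference, and put
$$\nu_v=\nabla^2c_v,\qquad \kappa_v=\nu_v(e^{x_v}-1)/\gamma_v .$$
The next proposition is the bound on average curvature that takes the place of a smoothness assumption.

**Proposition A.4.** $\ \sum_{v\in V}\pi_vs_v\kappa_v/Q_v\le\{1+o(1)\}\hat P$.

*Proof.* First let $v$ be any index satisfying the hypotheses of Claim A.1(ii). Write $m=n-v$, $\rho_+=d_v/\gamma_v$, $\rho_-=d_{v-1}/\gamma_v$ and $a_\pm=\rho_\pm e^{x_v}$. Then
$$\begin{aligned}\nabla^2\log B_v={}&\log\frac{vm}{(v+1)(m+1)}+\sum_\pm\Big\{(v\pm1)\log\Big(1\pm\frac{a_\pm}{v}\Big)+(m\mp1)\log\Big(1\mp\frac{\rho_\pm}{m}\Big)\Big\}\\={}&\kappa_v-\sum_\pm\Big\{\frac{(a_\pm-1)^2}{2v}+\frac{(1-\rho_\pm)^2}{2m}\Big\}+O\Big\{\frac{(1+x_v)^3}{w_v^2}\Big\}.\end{aligned}$$
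By Claim A.1, this equals $\kappa_v-\{1+o(1)\}Q_v$. Since $e^t\ge1+t$, we have $\nabla^2B_v\ge B_v\nabla^2\log B_v$. Hence
$$B_v\kappa_v\le\nabla^2B_v+\{1+o(1)\}Q_vB_v.\tag{21}$$

Fix a small $\epsilon>0$. Fix also a nonnegative $C^2$ function $\eta$, supported in $(-1,1)$, with $\sum_{i\in\mathbb Z}\eta(z-i)=1$. Consider an integer $i$ for which $\eta_v=\eta(z_v/\epsilon-i)$ is positive at some point of $V$. Let $k$ be a stable regular index that puts this point in $V$.

Let $I$ be the support of $(\eta_v)$, enlarged by one index on each side. For large $L$, $|z_v-z_k|\le3\epsilon$ on $I$. So $v/k$ and $(n-v)/(n-k)$ are $1+O(\epsilon)$ there. Put
$$\lambda=e^{-2\Delta_k}B_k,\qquad G=\{v\in I:B_v>\lambda\}.$$
We need two facts about $G$.

(a) *$V\cap I\subset G$.* Suppose $v\in V\cap I$ comes from the stable regular index $k'$. Then $H_v=H_{k'}+o(1)$, and $H_{k'}\le H_k+\Delta_{k'}$ by the stability of $k'$. Thus $H_v\le H_k+1.5\Delta_k$, which gives $B_v>\lambda$.

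(b) *On $G$, (21) holds and $\pi_v\tau_v/Q_v=\{1+O(\epsilon)\}\pi_k\tau_k/Q_k$.* For $v\in G$ we have $H_k-\Delta_k\le H_v\le H_k+3\Delta_k$. The monotonicity, homogeneity and convexity of $\Psi$ then give $x_v/x_k=1+O(\epsilon)$. So $x_v\le\frac23\log H_v$ if $\epsilon$ is small. The stability of $k$ gives $H_j\ge H_v-5\Delta_v$ for $|z_j-z_v|\le1$. Thus Claim A.1(ii) applies at $v$. The last assertion follows from (18), because $\log(1-\rho)$ and $\log(\rho e^x-1)$ are Lipschitz functions of $\log x$.

Let $F_v=(B_v-\lambda)^+$. Then $\nabla^2F_v\ge\nabla^2B_v$ on $G$, and $\nabla^2F_v\ge0$ on $I\setminus G$. Also $|\nabla^2\eta_v|\lesssim\epsilon^{-2}w_k^{-2}=o(Q_k)$. Summation by parts gives
$$\sum_{v\in G}\eta_v\nabla^2B_v\le\sum_{v\in I}F_v\nabla^2\eta_v\le o(Q_k)\sum_{v\in G}B_v .$$
Multiply (21) by $\eta_v\pi_k\tau_k/Q_k$ and sum over $G$. Since $\kappa_v\ge0$, facts (a) and (b) yield
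$$\sum_{v\in V}\eta_v\pi_vs_v\frac{\kappa_v}{Q_v}\le\{1+O(\epsilon)\}\sum_v\eta_v\pi_vs_v+o(1)\sum_{v\in I}\pi_vs_v .$$
Each index lies in a bounded number of the sets $I$. Sum over $i$, let $L\to\infty$, and then let $\epsilon\to0$. $\square$

Propositions A.2–A.4 now give the main result.

**Theorem A.2** (Sharp uniform error). *There is a function $\epsilon(L)$, tending to $0$ as $L\to\infty$, such that for every $n$ and every convex boundary with $L$ larger than an absolute constant,*
$$-\frac{\epsilon(L)}{L}\le1-\frac{P}{1-e^{-S}}\le\frac{1/2+\epsilon(L)}{L}.$$
*The constant $1/2$ cannot be lowered; more precisely, (6) and (7) hold. With arbitrary supporting slopes, the relative error is $O(L^{-1/2})$.*

*Proof.* By (17)–(19) and Proposition A.3,
$$\hat P-P=\sum_{k\text{ stable}}\pi_kB_ke_k+o(\hat P/L).\tag{22}$$
As $e_k\ge0$, this proves the lower bound.

Let $k$ be stable and extreme. We have $\tau_{k,k+1}=0$. The other terms of $e_k$ require at least two of the $m$ remaining points to fall within $H^{-0.55}\gamma$ of $c_k$, by Claim A.2. Hence $e_k\le\tau_kH^{-1.1}$, and these indices contribute $o(\hat P/L)$.

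Let $k$ be stable and regular. We have $c_{k+l}-c_k-ld_k=\sum_{i=1}^{l-1}(l-i)\nu_{k+i}$. For $l\le R$, multiplying $\rho$ by $1+O(\delta\mu)$ multiplies $\mathrm{Po}(l,l\rho)$ by $\exp\{O(R\delta\mu^2)\}\sim1$. Claim A.1 and $q_j\le\tau_j$ therefore give
$$e_k\le\{1+o(1)\}\frac{\tau_k}{\gamma\rho}\sum_{l\le R}\frac{\mathrm{Po}(l,l\rho)}{l}\sum_{i=1}^{l-1}(l-i)\nu_{k+i}.\tag{23}$$
There is asymptotic equality in (23) if $q_j\sim\tau_j$ for $k<j\le k+R$.

Substitute (23) into (22). In the coefficient of $\nu_v$, where $v=k+i$, we may evaluate $\pi,B,\tau,\gamma$ and $\rho$ at $v$ instead of $k$, at the cost of a factor $1+o(1)$. We also have
$$\sum_{i=1}^{l-1}\frac{l-i}{l}\le\frac l2,\qquad \sum_{l\ge1}l\,\mathrm{Po}(l,l\rho)=\frac{\rho}{(1-\rho)^3}.$$
The second identity holds because the Borel distribution $\mathrm{Po}(l,l\rho)/(l\rho)$ has second moment $(1-\rho)^{-3}$. So the regular indices contribute at most
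$$\frac{1+o(1)}{2}\sum_{v\in V}\frac{\pi_vs_v\nu_v}{\gamma_v\{1-\rho(x_v)\}^3}\le\frac{1+o(1)}{2L}\sum_{v\in V}\pi_vs_v\frac{\kappa_v}{Q_v}\le\frac{1+o(1)}{2L}\hat P,\tag{24}$$
by Lemma A.1 and Proposition A.4. This proves the upper bound.

*Other slopes.* These replace $s_k$ by some $s_k'\in[s_k,\,s_k+B_k\nu_k/\gamma_k]$, and increase $\hat P$ by at most $\sum\pi_k(s_k'-s_k)$. Since $s_k'$ satisfies (14), the proof of Proposition A.3 handles the unstable indices. Stable extreme indices have $\nu_k/\gamma_k\le H_k^{-0.55}$ by Claim A.2. Stable regular indices contribute $O(\hat P/L)$ by (24).

*Proof of (6).* For BJ, $H_k=L$ for every $k$. So all indices are stable, $\mu_k\asymp\min\{1,(L/w_k)^{1/2}\}$, and
$$S\asymp L^{1/2}e^{-L}\log(n/L).$$
All but a vanishing fraction of $S$ comes from indices with $w_k\ge L\log(n/L)$, and for these $x_k\to0$.

Differentiating $H(v,c(v))=L$ twice in the real variable $v$ gives
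$$c'=\gamma\rho,\qquad c''=\gamma Q/(e^x-1).\tag{25}$$
By Lemma A.1, $\nu_v\sim\gamma(1-\rho)^3/L$ wherever $x_v\to0$. At such indices (23) gives $e_j\lesssim\tau_j/L$. Since $P\le S\to0$, (19) then gives $q_j\sim\tau_j$. Thus (23) is an asymptotic equality:
$$e_k\sim\frac{\tau_k(1-\rho)^3}{2L\rho}\sum_{l\le R}(l-1)\mathrm{Po}(l,l\rho)\sim\frac{\tau_k}{2L}.$$
The last step uses $\rho\to1$, $R(1-\rho)^2\to\infty$ and $\mathrm{Po}(l,l\rho)\le l^{-1/2}e^{-l(1-\rho)^2/2}$.

Since $\pi_k\sim1$, (22) now gives
$$P=(1-e^{-S})\,[1-\{1+o(1)\}/b^2].\tag{26}$$
This holds whenever $b\to\infty$, $b^2=o(n)$ and $S\to0$, and it shows that $1/2$ cannot be lowered. The factor $1-e^{-S}$ in (26) may be replaced by $S$ when $S=o(b^{-2})$. **The condition $S\to0$ in (6) is to be taken at this rate**; at slower rates (26) is the correct form.

*Proof of (7).* Zubkov and Serov (2013) show that a binomial $(n,c)$ variable $Y$ satisfies $\mathbb P(Y\ge k)\ge1-\Phi(\{2H(k,c)\}^{1/2})$ for integers $nc<k<n$, where $\Phi$ is the standard normal distribution function. For $k=n$ the probability is $e^{-H(n,c)}$. Hence $L\ge\{1-o(1)\}\log(1/P)$ as $P\to0$. By (5), $S=(1-e^{-S})\{1+O(P)\}$, and the limit in (7) is at most $1/2$.

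For the reverse inequality, take BJ with $n=\lceil L^2\rceil$. Then $S=o(b^{-2})$ and $\log(1/P)\sim L$, and (26) applies. $\square$

**Theorem A.3** (Restricted ranges). *There is an absolute constant $\varepsilon_0>0$ such that, for HC, BJ and MBJ with $d_k=C'(k/n)/n$ and $1\le k_0\le k_1<n$, (10) holds when $\varepsilon\le\varepsilon_0$. If also $P(k_0,k_1)\le\varepsilon_0$, then (11) holds.*

*Proof.* Write $c(v)=C(v/n)$ for real $v$. We first check that all three curves satisfy
$$c'\le\gamma\rho(x),\qquad c''\le2\gamma\mu^3/b^2.\tag{27}$$
Note that $n\gamma\ge1$ and $1-\rho\le\mu$.

For BJ, (27) follows from (25) and Lemma A.1.

For MBJ, the same calculation with $m=\infty$ and $x_0=\log\{v/(nc)\}=x-\log(n\gamma)$ gives
$$nc'=\rho(x_0),\qquad nc''\le2\{1-\rho(x_0)\}^3/b^2 .$$
This implies (27), because $e^x\rho(x)$ and $1-\rho(x)$ are increasing.

For HC, with $u=v/n$ and $\xi=b/n^{1/2}$, we have $\xi^2=4u(1-u)\sinh^2(x/2)$ and $C''=2\xi\{\xi^2+4u(1-u)\}^{-3/2}$. Hence $nc''=2\tanh^3(x/2)/b^2$. Also $c'=2\gamma/(e^x+1)\le\gamma\rho(x)$.

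Replace the curve beyond $k_1$ by its tangent at $k_1$. This changes none of the quantities in (10) and (11). By (27), $H(v,c(v))$ is nondecreasing up to $k_1$. By convexity it remains so along the tangent. Every $k\ge k_0$ is therefore right-stable. Claims A.1(i) and A.2 and Proposition A.2 involve only indices $j\ge k$, so they apply with $H_{k_0}$ in place of $L$.

For regular $k$ and $l=j-k\le R$, Claim A.1(i) and (27) give, for an absolute $a>0$,
$$B_{j|k}\lesssim\bar\rho_l\,l^{-1/2}e^{-al\mu^2},\qquad \tau_{kj}\lesssim\frac{l\mu^3}{b^2\bar\rho_l},\qquad q_j\lesssim\mu .$$
Summing over $l$ gives $e_k\lesssim\tau_k/b^2$. For extreme $k$, the term $j=k+1$ is at most $(c_{k+1}-c_k-d_k)/\gamma\lesssim b^{-2}$, and the other terms total at most $H^{-1.1}$ as before. By (19), $|r_k|\lesssim\varepsilon s_k$ for all $k\ge k_0$.

Next we show that
$$\mathbb P(J>k_1)\le e^{-H_{k_1}}.\tag{28}$$
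We use the reverse martingale $M_t=(1+\lambda/t)^{N(t)}/(1+\lambda)^n$, as in Reeve (2024). It has mean one. Let $x=x_{k_1}$ and $\lambda=c_{k_1}(e^x-1)$, so that $k_1x-n\log(1+\lambda)=H_{k_1}$.

The curve $t(v)=\lambda/(e^{k_1x/v}-1)$ is convex. At $k_1$ it has value $c_{k_1}$ and slope $\gamma_{k_1}\rho(x)$, so by (27) it lies above the boundary beyond $k_1$. A crossing at $j>k_1$ therefore forces $M_{c_j}\ge e^{H_{k_1}}$. The maximal inequality gives (28).

The recursion that led to (17), run from $k_0$ to $k_1$, gives
$$\mathbb P(J<k_0)=\Pi\,\mathbb P(J\le k_1)+O\{\varepsilon(1-\Pi)\},\qquad \Pi=\prod_{k=k_0}^{k_1}(1-s_k).$$
Since $0\le\mathbb P(J\ge k_0)-P(k_0,k_1)\le\mathbb P(J>k_1)$, this and (28) prove (10).

Finally, $J^*\le J$ and $\tau_{kj}$ is nondecreasing in $j$. Proposition A.1 and (28) therefore give
$$S^*(k_0,k_1)-P(k_0,k_1)\le\sum_{k=k_0}^{k_1}\{s_k-\mathbb P(J=k)\}\lesssim\{\varepsilon+P(k_0,k_1)\}\,S(k_0,k_1).$$
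The second inequality also shows that $S(k_0,k_1)\le2P(k_0,k_1)$ when $\varepsilon_0$ is small. This proves (11). $\square$

**Remark.** Let $k_1=\lfloor\beta n\rfloor$ and $k_0\le\alpha n$, for fixed $0<\alpha<\beta<1$. Let $n$ and $b$ tend to infinity in any manner. Then $H_{k_0}\to\infty$, because $H_1\ge b^2/2$ for BJ and MBJ, and $H_1\ge2\log b-1$ for HC. By (13), the terms with $k\ge\alpha n$ show that $S(k_0,k_1)$ is at least a constant multiple of $\min(n,H_{k_0})^{1/2}e^{-H_{k_1}}$. So (10) gives
$$P(k_0,k_1)\sim1-e^{-S(k_0,k_1)}.$$
When $b/n^{1/2}$ is fixed, the $p$-value tends to $0$, and this is the theorem of Li and Siegmund. Their statement has $n-k+1$ in place of $n-k$, which changes $\tau_k$ by $O(1/n)=o(\tau_k)$.
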